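# NESTED SIMULATION-BASED RECURSIONS: A DINI CRITERION FOR THE MONTE CARLO RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted recursions of Bellman type on an arbitrary state space, where evaluating one iterate requires fresh simulation of the earlier ones. Each step applies a known nonexpansive "link" to $d$ conditional expectations, rewards have uniformly bounded second moments, and the discount factor is any number in $(0,1)$. Suppose the gradients of the links have a known modulus of continuity $\omega$, at least at the solution and in mean square over each transition. For $d\ge3$, we show that the minimax expected simulation work for root mean square error $\varepsilon$ is, up to constant factors,
$$\varepsilon^{-2}\exp\Big(\Theta\Big(\int_\varepsilon^1\frac{\omega(r)}{r}\,dr\Big)\Big).$$
The upper bound holds for every $d$. For $d\ge 3$, the Monte Carlo rate is therefore attainable over this class exactly when $\omega$ satisfies Dini's condition. Under that condition, we also construct unbiased estimators of the action values with finite variance and finite expected work. For entropy-regularized Markov decision processes and turn-based games with finitely many actions, the work is $\mathcal O(\varepsilon^{-2})$, compared with the $\tilde{\mathcal O}(\varepsilon^{-4})$ bound of Grill et al. The same rate holds without regularization under a known, uniform margin condition on the action gap, with any positive exponent. Our constants do not depend on the state space, but they grow at least exponentially with the effective horizon.

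## 1. INTRODUCTION.

Pasupathy, Glynn, Ghosh, and Hashemi [11] ask when a recursion in $\mathbb R^d$ driven by simulation is *efficient*, meaning that its error after total work $W$ decays as fast as that of the underlying estimator. For sample means the target is $W^{-1/2}$. They show that a recursion contracting by a factor $\ell$ is efficient under geometric sampling with ratio $c<\ell^{-2}$. A recursion of order $q>1$ tolerates any geometric ratio, and also super-exponential sampling with exponent $t<q$. These conclusions use the fact that an iterate can be stored, so that the costs of successive iterations add.

We ask what remains true when iterates cannot be stored. The main example is the recursion
$$Q^{+}(s,a)=\mathbb E_{s,a}\big[R+\ell\,F_{S'}(Q(S'))\big],\qquad a=1,\dots,d. \tag{1.1}$$
Here a simulator returns a reward $R$ and a next state $S'$ when called at the state-action pair $(s,a)$. The link $F_s:\mathbb R^d\to\mathbb R$ is known, and is typically a maximum or a smoothed maximum. Recursion (1.1) covers discounted control, optimal stopping, turn-based games, and dynamic discrete choice. On a general state space, the simulator may never produce the same state twice. The previous iterate must then be estimated anew at every sampled state, and costs multiply. Moreover, the depth of nesting must grow without bound as the error tends to zero.

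This leads to three questions.

- *Q.1* Can the solution of (1.1) be estimated at the rate $W^{-1/2}$, for every discount factor and without structure on the state space?
- *Q.2* Exactly how much regularity of the links does this require, and what is lost when there is less?
- *Q.3* Which recursions and sampling rates attain the best rate?

Sparse sampling [9] solves (1.1) with work that is independent of the state space but super-polynomial in $1/\varepsilon$. Multilevel Picard approximation reduces this to a polynomial [1]. Polynomial bounds for regularized problems with general action spaces appear in [10]. For maxima, the bound in [7] has a problem-dependent exponent, which is two, up to logarithms, when small action gaps are sufficiently rare. For links with Lipschitz gradients, Grill et al. [6] obtain $\tilde{\mathcal O}(\varepsilon^{-4})$, and an exponent of three has been announced for a differently regularized operator [4]. The preprint [3] treats the joint dependence on state dimension, discount, and accuracy within a specific class of models.

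For nesting of *fixed* depth, unbiased estimators attaining the rate $W^{-1/2}$ are known for smooth links [14] and for optimal stopping under a margin condition [16]. To our knowledge, this rate was not known at infinite depth and general discount, either for smooth links or for maxima with a small margin exponent.

### 1.1. Summary and Insight from Main Results.

Let $\omega$ be the modulus in Assumptions 3.2 and 3.3 below, and put $\Omega(\varepsilon)=\int_\varepsilon^1\omega(r)\,dr/r$. Theorems 6.1 and 6.3 show that, for $d\ge3$ and $\varepsilon\le1/32$, the minimax expected work satisfies
$$10^{-4}\,\varepsilon^{-2}e^{c_*\ell\,\Omega(\varepsilon)}\ \le\ W^*(\varepsilon)\ \le\ C\,\varepsilon^{-2}e^{C'\Omega(\varepsilon)}. \tag{1.2}$$
Here $c_*>0$ is absolute, $C'$ depends on $(d,\ell)$, and $C$ depends on $(d,\ell,\omega)$. The upper bound holds for all $d$. This answers Q.1 and Q.2. Theorem 6.4 gives unbiased estimators when $\Omega(0)<\infty$, and Corollary 6.5 treats regularized and unregularized control.

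Our answer to Q.3 is to sample Newton's recursion in place of (1.1). The difference between consecutive Newton iterates solves a linear equation, so it can be estimated along one simulated path. Because Newton's recursion is superlinear, this difference is much smaller than the error in the inputs used to compute it. The resulting savings make the costs of all iterations summable, after normalization by accuracy.

The sampling regimes resemble those of [11]. If the gradients are Hölder with exponent $q-1$, then super-exponential sampling with $t<q$ is efficient. Geometric sampling is also efficient, but our proof needs its ratio to exceed a threshold that pays for the nesting. That threshold can lie far above $\ell^{-2}$, which is why we use the wider range allowed by a superlinear recursion.

Several ingredients are borrowed. Linearizing a link and drawing an action from its gradient is the central device of [6], and the connection between Newton's method and policy iteration is classical [12]. We use the multilevel allocation of [5] and the randomization of [13]. The new step in the upper bound is to couple consecutive Newton iterates, and to compute their linearization points by the same multilevel scheme. The lower bound composes noisy oracles, in the spirit of [2], and uses a decomposition of densities of the kind introduced in [8].

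### 1.2. Paper Organization.

Sections 2 and 3 give the notation and the model, and Section 4 verifies the assumptions in two examples. Section 5 defines the sampled recursion and bounds its error. Section 6 proves the lower and upper bounds on work. Section 7 discusses limitations.

## 2. NOTATION AND CONVENTION.

(i) For $u=(u^{(1)},\dots,u^{(d)})\in\mathbb R^d$, we write $\|u\|$ for the maximum norm and $\|u\|_1$ for the sum of absolute values. (ii) For a random scalar or vector, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. (iii) For a function of state-action pairs, $Q(s)=(Q(s,a))_{a\le d}$ and $\|Q\|_\infty=\sup_s\|Q(s)\|$. (iv) The standard normal density and distribution function are $\phi$ and $\Phi$. (v) All maps are jointly measurable. (vi) Every invocation of a random procedure uses fresh randomness.

**Definition 2.1.** *(Modulus.) A modulus is a nondecreasing function $\omega:(0,\infty)\to(0,2]$ such that $\omega(0+)=0$ and $\omega(r)/r$ is nonincreasing. It satisfies Dini's condition if $\Omega(0)=\int_0^1\omega(r)\,dr/r<\infty$.*

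**Definition 2.2.** *(Sampling rates, as in [11].) A sequence $\{m_k\}$ is Geometric$(c)$ if $m_{k+1}=c\,m_k$, and SupExponential$(\lambda,t)$ if $m_{k+1}=\lambda m_k^t$. Here $c,t>1$ and $\lambda>0$.*

## 3. PROBLEM SETTING AND ASSUMPTIONS.

Fix a measurable state space $\mathcal S$, the action set $\{1,\dots,d\}$, and $\ell\in(0,1)$. Write $H=1/(1-\ell)$ for the effective horizon. A simulator call at $(s,a)$ returns an independent draw of $(R,S')$ from an unknown kernel $\mathbb P_{s,a}$.

### 3.1. Assumptions.

**Assumption 3.1.** *For all $s,a,u,y$, we have $\mathbb E_{s,a}R^2\le1$, $F_s(0)=0$, and $|F_s(u)-F_s(y)|\le\|u-y\|$.*

The map (1.1) is then an $\ell$-contraction on bounded functions. Its fixed point $Q^*$ satisfies $\|Q^*\|_\infty\le H$. We put $V^*(s)=F_s(Q^*(s))$.

Each link comes with a known slope $g_s(u)\in\mathbb R^d$ satisfying $\|g_s(u)\|_1\le1$. For a differentiable link, the slope is the gradient. Define the tangent
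$$\Lambda_s(u,y)=F_s(u)+g_s(u)\cdot(y-u).$$

**Assumption 3.2.** *There are a known modulus $\omega$ and functions $\omega_s(r)\ge0$, nondecreasing in $r$, such that for all $s,a$ and $r>0$,*
$$\mathbb E_{s,a}\,\omega_{S'}(r)^2\le\omega(r)^2, \tag{3.1}$$
$$|\Lambda_s(u,Q^*(s))-V^*(s)|\le r\,\omega_s(r)\quad\text{whenever }\|u-Q^*(s)\|\le r. \tag{3.2}$$

**Assumption 3.3.** *With the same functions $\omega_s$,*
$$\|g_s(u)-g_s(Q^*(s))\|_1\le\omega_s(r)\quad\text{whenever }\|u-Q^*(s)\|\le r. \tag{3.3}$$

The functions $\omega_s$ need not be known, and no continuity in the state is assumed.

Assumption 3.2 plays the role of the superlinear decrease condition in [11, Theorem 6.8]. Indeed, the exact Newton step from $Q$ is the solution $Q^+$ of the linear equation
$$Q^+(s,a)=\mathbb E_{s,a}\big[R+\ell\Lambda_{S'}(Q(S'),Q^+(S'))\big].$$
By (3.1) and (3.2), $\|Q-Q^*\|_\infty\le r$ implies $\|Q^+-Q^*\|_\infty\le Hr\omega(r)$.

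### 3.2. Work and Efficiency.

A procedure knows $\mathcal S,d,\ell,\omega$, the links, the slopes, and a target state $s_0$. It may randomize, call the simulator adaptively at any pairs, and choose when to stop. Its *work* is the number of calls.

For fixed $(d,\ell,\omega)$, let $W^*(\varepsilon)$ be the infimum of the numbers $W$ with the following property. For every choice of the other known data, some procedure estimates $V^*(s_0)$ with root mean square error at most $\varepsilon$ and expected work at most $W$, under every kernel for which Assumptions 3.1–3.3 hold.

We call a sequence of estimators *efficient* if its mean square error tends to zero and the product of that error and the expected work stays bounded. This implies efficiency in the $\mathcal O_p$ sense of [11]. Since $F_{s_0}$ is nonexpansive, an upper bound for estimating the vector $Q^*(s_0)$ also applies to $V^*(s_0)$.

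## 4. EXAMPLES.

### 4.1. Smooth Links and Entropy Regularization.

Suppose that the links are differentiable and
$$\|\nabla F_s(u)-\nabla F_s(y)\|_1\le\omega(\|u-y\|)\quad\text{for all } s \text{ and } u\ne y. \tag{4.1}$$
By the mean value theorem, Assumptions 3.2 and 3.3 hold with $\omega_s=\omega$, whatever the kernel.

Entropy regularization at temperature $\tau>0$ corresponds to
$$F_s(u)=\tau\log\Big(d^{-1}\sum_a e^{u^{(a)}/\tau}\Big).$$
The factor $d^{-1}$ only shifts the solution by a known constant. At the minimizing player's states in a game, $\tau$ is replaced by $-\tau$. Up to sign, the Hessian is $\tau^{-1}$ times a covariance form under the softmax distribution. Hence (4.1) holds with $\omega(r)=\min\{2,r/\tau\}$.

### 4.2. Unregularized Control with a Margin.

Let $F_s(u)$ be the maximum, or the minimum, of $u^{(a)}$ over a nonempty set of actions allowed at $s$. Let $g_s(u)$ be the unit vector of the first optimizing action. Optimal stopping is the case of two actions, one of which leads to an absorbing state.

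Let $\Delta(s)$ be the difference between the best and second best allowed entries of $Q^*(s)$, so that $\Delta(s)=0$ at a tie. Let $\Delta_+(s)$ be the smallest *positive* difference between the best allowed entry and another allowed entry. Either quantity is $\infty$ if there is no such entry.

If $\|u-Q^*(s)\|\le r$, the action selected by $u$ is within $2r$ of optimal, and $\Lambda_s(u,Q^*(s))$ is its value. Therefore (3.2) holds with $\omega_s(r)=2\cdot\mathbb I\{\Delta_+(s)\le2r\}$. Both (3.2) and (3.3) hold with $\omega_s(r)=2\cdot\mathbb I\{\Delta(s)\le2r\}$.

Suppose that, for known $L,\beta>0$,
$$\mathbb P_{s,a}(\Delta(S')\le r)\le(Lr)^\beta\quad\text{for all }s,a\text{ and }r>0. \tag{4.2}$$
Then Assumptions 3.2 and 3.3 hold with $\omega(r)=2\min\{1,(2Lr)^{\min(\beta,2)/2}\}$. A uniformly bounded density for the gap gives $\beta=1$. If (4.2) holds only with $\Delta_+$ in place of $\Delta$, so that exact ties are unrestricted, Assumption 3.2 still holds with this modulus.

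## 5. CONSISTENCY.

Fix increasing sampling levels $1\le m_0<m_1<\cdots$ tending to infinity, and define
$$\varepsilon_k=m_k^{-1/2},\qquad \eta_k=\varepsilon_k\,\omega(\varepsilon_k),\qquad \rho_k=\eta_{k-1}/\varepsilon_k\quad(k\ge1).$$
The ratio $\rho_k$ compares the recursion error left by one Newton step with the next target accuracy. We will construct random procedures $X_k(s)$ that estimate $Q^*(s)$ to accuracy $\varepsilon_k$ at any requested state.

The first procedure is sparse sampling [9], used at one fixed accuracy.

**Lemma 5.1.** *Under Assumption 3.1, there is a procedure $X_0$ with $\|X_0(s)\|\le H$ and $\|X_0(s)-Q^*(s)\|_{L^2}\le\varepsilon_0$ for every $s$. Its work is at most*
$$W_0=2\big(d\lceil4dH^4/\varepsilon_0^2\rceil\big)^{\lceil H\log(2H/\varepsilon_0)\rceil}. \tag{5.1}$$

*Proof.* Put $N=\lceil4dH^4/\varepsilon_0^2\rceil$ and $X^{[0]}=0$. Form coordinate $a$ of $X^{[n+1]}(s)$ by averaging $N$ independent copies of $R+\ell F_{S'}(X^{[n]}(S'))$ and projecting onto $[-H,H]$.

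Let $e_n=\sup_s\|X^{[n]}(s)-Q^*(s)\|_{L^2}$. Each copy has bias at most $\ell e_n$ and $L^2$ norm at most $1+\ell H=H$. Thus $e_{n+1}\le\ell e_n+H\sqrt{d/N}$, and
$$e_n\le\ell^nH+H^2\sqrt{d/N}.$$
Take $n=\lceil H\log(2H/\varepsilon_0)\rceil$. The work is $\sum_{j=1}^n(dN)^j\le2(dN)^n$. □

Tangent errors involve moments beyond the second, which we obtain by taking medians. For a procedure $X$, let $\tilde X(s)$ be the coordinatewise median of five independent copies of $X(s)$.

**Lemma 5.2.** *Let Assumptions 3.1 and 3.2 hold, and suppose $\sup_s\|X(s)-Q^*(s)\|_{L^2}\le\varepsilon$. Draw $S'$ from any $\mathbb P_{s,a}$ and put $U=\tilde X(S')$. Then*
$$\|\Lambda_{S'}(U,Q^*(S'))-V^*(S')\|_{L^2}\le4\varepsilon\,\omega(\varepsilon). \tag{5.2}$$
*If Assumption 3.3 also holds, then*
$$\mathbb E\,\|g_{S'}(U)-g_{S'}(Q^*(S'))\|_1^2\le4\,\omega(\varepsilon)^2. \tag{5.3}$$

*Proof.* If $\|U-Q^*(S')\|>r\varepsilon$, at least three of the five copies have error above $r\varepsilon$. Given $S'$, this has probability at most $10r^{-6}$.

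Let $T$ be independent of $S'$, with $\mathbb P(T>r)=\min\{1,10r^{-6}\}$. Then $T\ge1$ and $\mathbb ET^4=3\cdot10^{2/3}<16$. Given $S'$, the error of $U$ is stochastically dominated by $\varepsilon T$. By (3.2), (3.1), and $\omega(\varepsilon T)\le T\omega(\varepsilon)$, the square of the left side of (5.2) is at most
$$\varepsilon^2\,\mathbb E[T^2\omega_{S'}(\varepsilon T)^2]\le\varepsilon^2\,\mathbb E[T^2\omega(\varepsilon T)^2]\le\varepsilon^2\omega(\varepsilon)^2\,\mathbb ET^4.$$
Likewise, the left side of (5.3) is at most $\omega(\varepsilon)^2\,\mathbb ET^2\le4\omega(\varepsilon)^2$. □

We now define the recursion. Given $X_0,\dots,X_k$, the path procedure $Z_k(s,a)$ runs as follows.

1. Call the simulator at $(s,a)$ to obtain $(R,S')$. Put $R_k=R$ if $k=0$, and $R_k=0$ otherwise. With probability $1-\ell$, return $R_k$.
2. Otherwise generate $U=\tilde X_k(S')$. If $k=0$, put $D=\Lambda_{S'}(U,0)$. If $k\ge1$, also generate $U'=\tilde X_{k-1}(S')$ and $Y=X_k(S')$, and put
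$$D=\Lambda_{S'}(U,Y)-\Lambda_{S'}(U',Y).$$
3. Select action $a'$ with probability $|g^{(a')}_{S'}(U)|$, and return
$$R_k+D+\operatorname{sign}\big(g^{(a')}_{S'}(U)\big)\,Z_k(S',a').$$
With the remaining probability $1-\|g_{S'}(U)\|_1$, return $R_k+D$.

For $k\ge1$, the iterate $X_k$ is assembled from independent copies of the earlier path procedures:
$$X_k^{(a)}(s)=\sum_{i=0}^{k-1}\frac1{n_{k,i}}\sum_{j=1}^{n_{k,i}}Z_{i,j}(s,a). \tag{5.4}$$
The definitions proceed in the order $X_0,Z_0,X_1,Z_1,\dots$, and each procedure terminates almost surely.

To specify the sample sizes, put $\gamma_k=\rho_k$ when Assumption 3.3 is imposed, and $\gamma_k=1/4$ when it is not. Let
$$\sigma_0=6H^2,\qquad\sigma_k=24H\gamma_k\varepsilon_k\quad(k\ge1).$$
For every $k\ge1$, we require
$$\rho_k\le\frac1{8H},\qquad\sum_{i<k}\frac{\sigma_i^2}{n_{k,i}}\le\frac{\varepsilon_k^2}{4d}. \tag{5.5}$$

**Theorem 5.3.** *Let Assumptions 3.1 and 3.2 and condition (5.5) hold. Put $Q_{-1}=0$. Then the following hold for all $k\ge0$ and all $s,a$.*

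*(i) $\|X_k(s)-Q^*(s)\|_{L^2}\le\varepsilon_k$.*

*(ii) The equation*
$$Q_k(s,a)=\mathbb E_{s,a}\big[R+\ell\Lambda_{S'}(\tilde X_k(S'),Q_k(S'))\big], \tag{5.6}$$
*in which the expectation also averages over $\tilde X_k$, has a unique bounded solution. It satisfies $\|Q_k-Q^*\|_\infty\le4H\eta_k$.*

*(iii) $\mathbb EZ_k(s,a)=Q_k(s,a)-Q_{k-1}(s,a)$ and $\|Z_k(s,a)\|_{L^2}\le\sigma_k$.*

*In particular, $X_k(s)\to Q^*(s)$ almost surely if $\sum_km_k^{-1}<\infty$.*

*Proof.* Lemma 5.1 gives (i) for $k=0$. Suppose that (i) holds through index $k$, and that (ii) and (iii) hold below $k$. If $k\ge1$, then (5.4) gives $\mathbb EX_k=Q_{k-1}$.

*Proof of (ii).* We have $|\Lambda_s(u,y)|\le2\|u\|+\|y\|$, and $\Lambda_s(u,\cdot)$ is nonexpansive. Also, $\tilde X_k$ has uniformly bounded second moments. The right side of (5.6) is therefore an $\ell$-contraction on bounded functions. With $U=\tilde X_k(S')$, subtracting the equation for $Q^*$ gives
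$$(Q_k-Q^*)(s,a)=\ell\,\mathbb E_{s,a}\big[\Lambda_{S'}(U,Q^*(S'))-V^*(S')+g_{S'}(U)\cdot(Q_k-Q^*)(S')\big].$$
By (5.2), $\|Q_k-Q^*\|_\infty\le4\eta_k+\ell\|Q_k-Q^*\|_\infty$, which proves (ii).

*Proof of (iii).* We first bound the contribution of one step of the path, uniformly in its starting pair. For $k=0$ we have $|D|\le2H$, so the contribution has $L^2$ norm at most $3H$.

For $k\ge1$, suppress the argument $S'$ and write
$$D=[\Lambda(U,Q^*)-V^*]-[\Lambda(U',Q^*)-V^*]+(g(U)-g(U'))\cdot(Y-Q^*). \tag{5.7}$$
By (5.2), the first two terms together have $L^2$ norm at most $8\eta_{k-1}$. Given $S'$, the vector $Y$ is independent of $(U,U')$ and has root mean square error at most $\varepsilon_k$. The last term thus has $L^2$ norm at most $2\varepsilon_k$. Under Assumption 3.3, (5.3) improves this to $4\omega(\varepsilon_{k-1})\varepsilon_k\le4\eta_{k-1}$. Since $\rho_k\le1/8$, in both cases
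$$\|D\|_{L^2}\le12\gamma_k\varepsilon_k.$$

Hence, for every $k$, a step has conditional $L^2$ norm at most $\sigma_k/(2H)$ given the past. The value $Z_k$ is a signed sum of these contributions, and step $n$ takes place with probability at most $\ell^{n-1}$. Therefore
$$\|Z_k(s,a)\|_{L^2}\le\frac{\sigma_k}{2H}\sum_{n\ge1}\ell^{(n-1)/2}\le\sigma_k.$$

The mean $z=\mathbb EZ_k$ is consequently bounded. For $k=0$, conditioning on the first step shows that $z$ solves (5.6). For $k\ge1$, the tangent is affine in its second argument and $\mathbb E[Y\mid S',U,U']=Q_{k-1}(S')$. So
$$z(s,a)=\ell\,\mathbb E_{s,a}\big[\Lambda_{S'}(U,(Q_{k-1}+z)(S'))-\Lambda_{S'}(U',Q_{k-1}(S'))\big].$$
Adding equation (5.6) for index $k-1$ shows that $Q_{k-1}+z$ solves (5.6) for index $k$. Uniqueness proves (iii).

*Proof of (i) at index $k+1$.* The mean of $X_{k+1}$ is $Q_k$. Its bias is at most $4H\eta_k=4H\rho_{k+1}\varepsilon_{k+1}\le\varepsilon_{k+1}/2$. By (5.5), the variances of its $d$ coordinates sum to at most $\varepsilon_{k+1}^2/4$. This closes the induction.

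The almost sure statement follows from $\mathbb E\sum_k\|X_k(s)-Q^*(s)\|^2<\infty$. □

Identity (5.7) is the source of the savings. Under Assumption 3.3, inputs of accuracy $\varepsilon$ produce a correction of size $\varepsilon\,\omega(\varepsilon)$, in mean square as well as in mean. Only second moments pass from one iteration to the next, so the moment requirements do not grow with the depth of nesting.

## 6. CONVERGENCE RATES AND EFFICIENCY.

We begin with a lower bound that applies to every procedure. It holds even for finite state spaces with known transitions and globally smooth links.

**Theorem 6.1.** *(Lower Bound) There is an absolute constant $c_*>0$ such that, for every $d\ge3$, $\ell\in(0,1)$, modulus $\omega$, and $0<\varepsilon\le1/32$,*
$$W^*(\varepsilon)\ge10^{-4}\,\varepsilon^{-2}\exp\big(c_*\ell\,\Omega(\varepsilon)\big).$$
*The hard instances depend on $\varepsilon$. They have finitely many states, rewards in $[-1,1]$, and links satisfying (4.1).*

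*Proof.* The proof has four parts. Part A builds links that combine signals from many scales. Part B arranges them in a tree, in which each layer magnifies the sensitivity of the value to a hidden parameter. Part C shows that each layer increases the cost of reproducing the observations by at most an absolute factor. Part D compares the two effects.

We use three actions. Any others are ignored by the links and give no information.

*Part A.* Let $\kappa\in(0,1]$ and the integer $M\ge8$ be absolute constants, to be fixed below. Put $\Gamma=4M/(\ell\kappa)$ and $v_j=4^{-j-1}$ for $j\ge1$.

Starting from $j=1$, divide $\{j:v_j\ge\varepsilon\}$ into consecutive blocks, closing a block as soon as its sum of $\omega(v_j)$ reaches $\Gamma$. Let $B_1,\dots,B_n$ be the completed blocks, where $n=0$ is allowed. Since $\omega\le2$ is nondecreasing,
$$(n+1)(\Gamma+2)\ge\sum_{v_j\ge\varepsilon}\omega(v_j)\ge\frac1{\log4}\int_\varepsilon^{1/16}\frac{\omega(r)}r\,dr\ge\frac{\Omega(\varepsilon)}{\log4}-4.$$
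With $c_*=\kappa/((4M+2)\log4)$, it follows that
$$n\ge c_*\ell\,\Omega(\varepsilon)-2. \tag{6.1}$$

Put $\mu_h=M^h/4$. For $j\in B_h$, put $\delta_j=v_j/\mu_{h-1}=4^{-j}M^{1-h}$. Let $r_0=1$ and $r_h=\min_{j\in B_h}\delta_j$. With $G=2\Phi-1$, define the odd functions
$$\psi_0=G,\qquad\psi_h(x)=\ell\kappa\sum_{j\in B_h}v_j\,\omega(v_j)\,G(x/\delta_j).$$
Since $G'\ge1/4$ on $[-1,1]$ and $\ell\kappa\mu_{h-1}\Gamma/4=\mu_h$, we have
$$\psi_h'\ge\mu_h\quad\text{on }[-r_h,r_h],\qquad 0\le h\le n. \tag{6.2}$$

Fix $h\ge1$. For $\xi\in\{-1,1\}^{B_h}$, write $x(\xi)=\sum_{j\in B_h}\delta_j\xi_j$. Then $|x(\xi)|\le r_{h-1}$. We construct an admissible link $F_h$ such that, for any three sign vectors $\xi_1,\xi_2,\xi_3$,
$$F_h\Big(\big(\psi_{h-1}(x(\xi_a))\big)_{a\le3}\Big)=\kappa\sum_{j\in B_h}v_j\,\omega(v_j)\,\xi_{1,j}\,\xi_{2,j}\,\xi_{3,j}. \tag{6.3}$$

Let $E$ be the finite set of values $\psi_{h-1}(x(\xi))$. A *$j$-cell* is the convex hull of the points of $E$ whose signs with indices at most $j$ are prescribed. If two sign vectors first differ at index $i$, their $x$-values are ordered by that sign and differ by at least $4\delta_i/3$. By (6.2), distinct $j$-cells are therefore at least $4v_j/3$ apart. Similarly, every $j$-cell is at least $2v_j/3$ from the origin.

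Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ equal to one on $[0,1/4]$ and zero on $[1/2,\infty)$. Define
$$\chi_j(y)=\sum_{j\text{-cells }I}\xi_j(I)\,\vartheta\big(\operatorname{dist}(y,I)/v_j\big),\qquad F_h(u)=\kappa\sum_{j\in B_h}v_j\,\omega(v_j)\prod_{a=1}^3\chi_j(u^{(a)}),$$
where $\xi_j(I)$ is the sign with index $j$ prescribed by $I$. The summands of $\chi_j$ are smooth and have disjoint supports. Hence (6.3) holds, and $F_h(0)=0$.

If $\chi_j'(y)\ne0$, then $\operatorname{dist}(y,E)\in[v_j/4,v_j/2]$. These intervals are disjoint for different $j$. At any point, therefore, at most one index $j$ contributes to a given partial derivative of $F_h$.

The contribution of index $j$ is bounded by $C\kappa\,\omega(v_j)$ and has Lipschitz constant at most $C\kappa\,\omega(v_j)/v_j$, where $C$ is absolute. Between two points at distance $r$, it changes by at most
$$2C\kappa\,\omega(v_j)\min\{1,r/v_j\}\le2C\kappa\,\omega(r),$$
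by Definition 2.1. At most two indices contribute at the two points. It follows that $\|\nabla F_h\|_1\le6C\kappa$, and that $\nabla F_h$ has modulus at most $12C\kappa\,\omega$. Fix $\kappa\le1$ with $12C\kappa\le1$. Then $F_h$ is nonexpansive and satisfies (4.1).

*Part B.* We build a finite tree with a large branching number $N$.

- The root $s_0$ has link $u\mapsto u^{(1)}$, and the pair $(s_0,1)$ has height $n$.
- A pair of height $h\ge1$ gives reward zero and moves uniformly to one of its $N$ child states. Each child has link $F_h$, and its three pairs have height $h-1$.
- A pair of height zero with parameter $x$ gives a reward in $\{-1,1\}$ with mean $G(x)$. It then moves to an absorbing state with link zero.

All remaining pairs give reward zero and move to the absorbing state. Only the reward means at height zero are unknown, and every choice of them satisfies Assumptions 3.1–3.3.

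Given a parameter for the top pair, assign parameters randomly down the tree as follows. Suppose a pair of height $h$ has parameter $x$. Independently for each child and each $j\in B_h$, draw $b_j\in\{-1,1\}$ with mean $G(x/\delta_j)$. Then draw $(\xi_{1,j},\xi_{2,j},\xi_{3,j})$ uniformly among the sign triples with product $b_j$. Pair $a$ of that child receives the parameter $x(\xi_a)$.

Let $e_h$ be the supremum over $x$ of the $L^2$ distance between $\psi_h(x)$ and the random $Q^*$-value of a pair of height $h$ with parameter $x$. Then $e_0=0$. The right side of (6.3) is bounded by one and has mean $\psi_h(x)/\ell$. Nonexpansiveness and independence across children give $e_h\le3e_{h-1}+N^{-1/2}$. Choose $N$ so that $e_n\le\varepsilon$.

Consider a procedure with root mean square error at most $\varepsilon$ and expected work at most $W<\infty$ on all these instances. If the top parameter is $x$, its output satisfies
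$$\|\hat V-\psi_n(x)\|_{L^2}\le2\varepsilon, \tag{6.4}$$
where the expectation includes the random instance.

*Part C.* An *$h$-sampler* is an adaptive randomized algorithm that may request, at unit cost, an independent $\mathcal N(x,1)$ observation of the parameter $x$ of any pair of height $h$. The sign of such an observation has mean $G(x)$. Since the transitions are known, our procedure can be run as a $0$-sampler of expected cost at most $W$.

We claim that there is an absolute constant $C_1$ with the following property. *Every $(h-1)$-sampler can be reproduced by an $h$-sampler with the same output law and at most $C_1$ times the expected cost.* In this claim, the parameters at height $h$ are fixed and those below are averaged over.

The new sampler must supply observations for the three pairs of each child state without knowing the child's signs. For each pair, it produces observations in batches of sizes $4^i$, $i=0,1,\dots$, generating a batch when its first member is requested. By sufficiency, it is enough to generate the normalized batch sum
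$$Y\sim\mathcal N(2^ix(\xi_a),1).$$
The deviations from the batch mean are independent of $Y$ and have a known law.

The sampler generates $Y$ while reading as few signs as it can. Write $B_h=\{j_-,\dots,j_+\}$. For $j_--1\le j\le j_+$, define
$$f_j(y)=\min\big\{\phi(y-2^ix(\xi')):\ \xi'\text{ agrees with }\xi_a\text{ at all indices}\le j\big\},$$
and put $f_{j_--2}=0$. These functions increase with $j$, and $f_{j_+}$ is the required density. Draw a uniform number, and read signs in order until reaching the first $j$ for which $\int f_j$ exceeds that number. Then draw $Y$ from the density proportional to $f_j-f_{j-1}$. The result has the required law.

Put $z=Y-2^ix(\xi_a)$ and $w=3\cdot2^i\delta_j$. Changing only the signs with indices at least $j$ moves $2^ix(\xi_a)$ by at most $w$. Given $Y$ and all the signs, the probability that this batch reads sign $j$ is therefore
$$1-\frac{f_{j-1}(Y)}{\phi(z)}\le1-e^{-w|z|-w^2/2}\le w(1+|z|). \tag{6.5}$$
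The last inequality is immediate for $w\ge1$, and follows from $1-e^{-y}\le y$ otherwise.

The signs themselves are created when first read, and are then stored. The first two members of a triple $(\xi_{1,j},\xi_{2,j},\xi_{3,j})$ to be read are independent fair signs. If the third is read, the sampler requests $\delta_j^{-2}$ observations of the parent pair's parameter $x$. It takes $b_j$ to be the sign of their sum, which has mean $G(x/\delta_j)$, and completes the triple to have product $b_j$. In Part B, any two members of a triple are uniform and independent of $b_j$. The run thus has the same law as if all signs had been drawn in advance. It incurs cost only when all three members of a triple are read.

To bound this cost, work with the version in which the signs are drawn in advance. Condition on the signs, on the observations in all batches, and on the internal randomness of the $(h-1)$-sampler. That sampler sees only observations, so the set of generated batches is now determined. The numbers of signs read by different batches are conditionally independent and obey (6.5).

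For a fixed child, put
$$A=\sum2^i\zeta,\qquad\zeta=1+|z|,$$
where the sum runs over the generated batches of its three pairs. Each member of triple $j$ is read with conditional probability at most $\min\{1,3\delta_jA\}$, independently for the three members. The conditional expected cost for this child is at most
$$\sum_{j\in B_h}\delta_j^{-2}\min\{1,3\delta_jA\}^3\le27A^2. \tag{6.6}$$
Indeed, if $A>0$ and $y_j=3\delta_jA$, the sum equals $9A^2\sum_j\min\{y_j^{-2},y_j\}$, and consecutive $y_j$ differ by a factor of four.

Let $\nu$ be the number of observations requested at this child, and put $\theta=\sqrt{3\nu}$. Every generated batch has $2^i\le\theta$, and each $i$ occurs at most three times. The Cauchy–Schwarz and Young inequalities give
$$A^2\le6\sum\theta\,2^i\zeta^2\le6\sum\big(\theta^{3/2}2^{i/2}+4^i\zeta^6\big)\le66\,\theta^2+6\sum4^i\zeta^6.$$
The decision to generate a batch is independent of that batch's standard normal variable $z$. Also, $\sum4^i\le4\theta^2$. Hence $\mathbb EA^2\le C\,\mathbb E\nu$ for an absolute constant $C$. Summing (6.6) over the children proves the claim.

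*Part D.* Fix $M\ge8$ with $M^2\ge eC_1$. Applying Part C $n$ times yields an algorithm that observes a single $\mathcal N(x,1)$ stream, uses at most $C_1^nW$ observations on average, and satisfies (6.4).

Take $x_0=8\varepsilon/\mu_n$. If $n\ge1$, then $\mu_nr_n=M\min_{j\in B_n}v_j\ge8\varepsilon$, so $x_0\le r_n$. If $n=0$, the same conclusion follows from $\varepsilon\le1/32$. By (6.2), $\psi_n(x_0)=-\psi_n(-x_0)\ge8\varepsilon$. By (6.4), the sign of $\hat V$ tests $x=x_0$ against $x=-x_0$ with both error probabilities at most $1/16$.

Wald's bound [15] states that, for a sequential test with these error probabilities, the expected sample size times the Kullback–Leibler divergence per observation is at least $\frac78\log15>2$. The divergence here is $2x_0^2$. Thus
$$C_1^nW\ge x_0^{-2}=\frac{M^{2n}}{1024\,\varepsilon^2},\qquad\text{so}\qquad W\ge\frac{e^n}{1024\,\varepsilon^2}.$$
Inequality (6.1) completes the proof. □

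Theorem 6.1 rules out efficiency over the class when $d\ge3$ and Dini's condition fails, however small the discount factor is. We next show that the recursion of Section 5 matches the bound up to the constants in (1.2).

Starting from $W_0$ in (5.1), define recursively
$$u_k=\sigma_k\sqrt{12HW_k}\quad(k\ge0),\qquad J_k=\sum_{i<k}u_i,\quad W_k=9d^2m_kJ_k^2\quad(k\ge1).$$
In (5.4), use the sample sizes
$$n_{k,i}=\big\lceil4d\,m_kJ_k\,\sigma_i^2/u_i\big\rceil. \tag{6.7}$$
All these numbers are deterministic and can be computed before simulation begins.

**Theorem 6.2.** *(Finite-Time Bound) Let Assumptions 3.1 and 3.2 hold, with $\gamma_k$ as in Section 5. Suppose that, for all $k\ge1$,*
$$m_k\ge25dH\,m_{k-1},\qquad\rho_k\le\frac1{8H}. \tag{6.8}$$
*Under the allocation (6.7), $X_k(s)$ has root mean square error at most $m_k^{-1/2}$ and expected work at most $W_k$. The procedure $Z_k(s,a)$ has expected work at most $12HW_k$. For $k\ge1$,*
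$$W_k\le4000\,d^2H^5\,W_0\,m_k\prod_{i=1}^{k-1}\big(1+250\,dH^{3/2}\gamma_i\big)^2. \tag{6.9}$$

*Proof.* The allocation gives
$$\sum_{i<k}\frac{\sigma_i^2}{n_{k,i}}\le\frac{\sum_{i<k}u_i}{4d\,m_kJ_k}=\frac{\varepsilon_k^2}{4d}.$$
Theorem 5.3 therefore gives the error bound.

We have $W_1/m_1=3888\,d^2H^5W_0\ge W_0/m_0$. Since $J_k$ increases, $W_k/m_k$ is nondecreasing for $k\ge0$, and so is $W_k$.

Suppose the work bounds hold for $X_0,\dots,X_i$. A path in $Z_i$ has at most $H$ steps on average. Each step uses one direct simulator call, at most six copies of $X_i$, and at most five copies of $X_{i-1}$. Its conditional expected work is at most $12W_i$. This proves the bound for $Z_i$.

By induction and (6.7), the expected work of $X_k$ is then at most
$$d\sum_{i<k}n_{k,i}\cdot12HW_i\le4d^2m_kJ_k^2+12dH\sum_{i<k}W_i\le\frac49W_k+\frac{12dH}{25dH-1}W_k\le W_k.$$
The second inequality uses (6.8) and the monotonicity of $W_i/m_i$.

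Finally, for $k\ge1$,
$$J_{k+1}-J_k=u_k=72\sqrt{12}\,dH^{3/2}\gamma_kJ_k\le250\,dH^{3/2}\gamma_kJ_k.$$
Iterating this inequality proves (6.9). □

The two conditions in (6.8) bound the sampling rate from opposite sides. Sampling must grow fast enough to pay for at least one path at each earlier level. It must also grow slowly enough for the Newton step to reach the next target accuracy. The condition $\omega(0+)=0$ leaves room between these requirements once $m_0$ is large.

**Theorem 6.3.** *(Sampling Regimes) Let Assumptions 3.1 and 3.2 hold. In (i) and (ii), take $m_0$ sufficiently large in terms of $d,\ell,\omega$ and the sampling parameters. No constant below depends on the state space or the kernel.*

*(i) Let Assumption 3.3 hold, and let $\{m_k\}$ be Geometric$(c)$ with $c\ge25dH$. Then $W_k\le Cm_ke^{C'\Omega(\varepsilon_k)}$, where $C'=500\,dH^{3/2}\sqrt c$. In particular, $\{X_k\}$ is efficient under Dini's condition. Moreover, the upper bound in (1.2) holds for all $d\ge1$ and $0<\varepsilon\le1$.*

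*(ii) Let Assumption 3.3 hold, and suppose $\omega(r)\le Lr^{q-1}$ for some $q\in(1,2]$. If $\{m_k\}$ is SupExponential$(\lambda,t)$ with $1<t<q$, then $\{X_k\}$ is efficient.*

*(iii) Suppose $\omega(r)\le Lr^{q-1}$ for some $q\in(1,2]$, without Assumption 3.3. For $0<\varepsilon\le1$, the vector $Q^*(s)$ can be estimated with root mean square error $\varepsilon$ and expected work at most $C\varepsilon^{-2}(\log(e/\varepsilon))^{C}$, where $C$ depends on $d,\ell,L,q$.*

*Proof of (i).* Here $\gamma_k=\rho_k=\sqrt c\,\omega(\varepsilon_{k-1})$, so (6.8) holds for large $m_0$. For $i\ge1$, monotonicity and $\log\sqrt c>1$ give
$$\omega(\varepsilon_i)\le\int_{\varepsilon_i}^{\varepsilon_{i-1}}\frac{\omega(r)}r\,dr.$$
Hence $\sum_{i=1}^{k-1}\gamma_i\le\sqrt c\,(2+\Omega(\varepsilon_k))$, and (6.9) gives the bound on $W_k$.

For a prescribed $\varepsilon$, take $c=25dH$ and the least $k$ with $\varepsilon_k\le\varepsilon$. If $k=0$, the work is at most $W_0$. Otherwise $m_k\le c\,\varepsilon^{-2}$ and $\Omega(\varepsilon_k)\le\Omega(\varepsilon)+\log c$. This proves the upper bound in (1.2).

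*Proof of (ii).* We have $m_k/m_{k-1}=\lambda m_{k-1}^{t-1}$ and $\rho_k\le L\sqrt\lambda\,\varepsilon_{k-1}^{q-t}$. For large $m_0$, condition (6.8) holds and $\sum_k\rho_k<\infty$. By (6.9), $W_k=\mathcal O(m_k)$.

*Proof of (iii).* Put $t=(1+q)/2$ and $\varepsilon_i=\varepsilon_0^{t^i}$. As in (ii), there is $\bar\varepsilon\in(0,1)$ such that (6.8) holds whenever $\varepsilon_0\le\bar\varepsilon$. It suffices to treat $\varepsilon\le\bar\varepsilon$. Take
$$k=\big\lfloor\log_t(\log\varepsilon/\log\bar\varepsilon)\big\rfloor,\qquad\varepsilon_0=\varepsilon^{t^{-k}}\in(\bar\varepsilon^{\,t},\bar\varepsilon].$$
Then $\varepsilon_k=\varepsilon$, and $W_0$ is bounded independently of $\varepsilon$. Since $\gamma_i=1/4$, the product in (6.9) is at most a constant to the power $k$. This is bounded by a constant times a fixed power of $\log(e/\varepsilon)$. □

Theorems 6.1 and 6.3(i) establish (1.2). The following table shows the resulting regimes for $d\ge3$. The first column describes $\omega$ near zero.

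| Modulus $\omega(r)$ | Minimax work as $\varepsilon\to0$ |
|---|---|
| $r^\beta$, $0<\beta\le1$ | $\Theta(\varepsilon^{-2})$ |
| $(\log(1/r))^{-p}$, $p>1$ | $\Theta(\varepsilon^{-2})$ |
| $(\log(1/r))^{-1}$ | $\varepsilon^{-2}(\log(1/\varepsilon))^{\Theta(1)}$ |
| $(\log(1/r))^{-p}$, $0<p<1$ | $\varepsilon^{-2}\exp\big(\Theta((\log(1/\varepsilon))^{1-p})\big)$ |

Under Dini's condition, the bias can also be removed entirely.

**Theorem 6.4.** *(Unbiased Estimation) Let Assumptions 3.1–3.3 and Dini's condition hold. There is an unbiased estimator of $Q^*(s,a)$ whose variance and expected work are bounded by constants depending only on $d,\ell,\omega$. The same is true of $V^*(s)$ at every state with $\omega_s\le\omega$, and hence at every state under (4.1).*

*Proof.* Use the geometric schedule of Theorem 6.3(i) with $c=25dH$. Then $W_k/m_k$ is bounded, so $J=\sum_{i\ge0}u_i<\infty$. Put
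$$w_i=12HW_i,\qquad B=\sum_{i\ge0}\frac{u_i}{w_i},\qquad p_i=\frac{u_i}{Bw_i}.$$
Following [13], draw a level $I$ with $\mathbb P(I=i)=p_i$ and return $Z_I(s,a)/p_I$.

Since $u_i^2=\sigma_i^2w_i$, the second moment is at most $\sum_i\sigma_i^2/p_i=BJ$. The expected work is at most $\sum_ip_iw_i=J/B$. By Theorem 5.3, the mean is
$$\sum_{i\ge0}(Q_i-Q_{i-1})(s,a)=Q^*(s,a).$$

For $V^*(s)$, adjoin a new state with link zero whose actions give reward zero and lead to $s$. If $\omega_s\le\omega$, the assumptions still hold. The new action values equal $\ell V^*(s)$, so it suffices to divide their estimator by $\ell$. □

Independent copies of this estimator obey the ordinary central limit theorem. When the variance is positive, their sample mean and sample variance give asymptotically valid confidence intervals.

**Corollary 6.5.** *Let Assumption 3.1 hold on an arbitrary state space, with any $d\ge1$ and $\ell\in(0,1)$. For $0<\varepsilon\le1$, the following expected work suffices to estimate $V^*(s_0)$ with root mean square error $\varepsilon$.*

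*(i) If (4.1) holds with $\omega(r)=\min\{2,Lr\}$ and $L\ge1$, the work is at most*
$$\varepsilon^{-2}\exp\big(CH\log^2(2dHL)\big),$$
*where $C$ is absolute. This covers entropy regularization with $L=\max\{1,1/\tau\}$.*

*(ii) For the links of Section 4.2 under (4.2), the work is at most $C\varepsilon^{-2}$, where $C$ depends on $d,\ell,L,\beta$.*

*(iii) If (4.2) holds only for $\Delta_+$, the work is at most $C\varepsilon^{-2}(\log(e/\varepsilon))^C$, where $C$ depends on the same parameters.*

*In each case, for $0<\delta\le1/2$, error at most $\varepsilon$ with probability $1-\delta$ is attainable within a deterministic budget larger by a factor $\mathcal O(\log(1/\delta))$.*

*Proof.* For (i), take $c=25dH$ and $\varepsilon_0=10^{-4}d^{-3/2}H^{-2}L^{-1}$. Then
$$\sum_{k\ge1}\rho_k\le10\sqrt{dH}\,L\varepsilon_0=10^{-3}d^{-1}H^{-3/2}.$$
Thus (6.8) holds, and the product in (6.9) is at most two. By (5.1), $\log W_0\le CH\log^2(2dHL)$. Choose $k$ as in the proof of Theorem 6.3(i).

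Assertions (ii) and (iii) follow from Section 4.2 and Theorem 6.3.

For the last assertion, run the estimator with accuracy $\varepsilon/4$, and abort it with output zero at sixteen times its bound on expected work. By Markov's inequality, the result is within $\varepsilon$ with probability at least $7/8$. Take the median of $\mathcal O(\log(1/\delta))$ independent runs. □

## 7. Concluding Remarks.

Unbounded nesting need not change the Monte Carlo rate. Over the classes considered here, with at least three actions, the Dini integral decides whether the rate is attainable and measures the loss when it is not. The following limitations remain.

1. The bounds determine the dependence on $\varepsilon$ for fixed $d$, $\ell$, and $\omega$. The initial procedure makes our upper constants at least exponential in the horizon, and we do not claim that they are optimal or practical. When Dini's condition fails, the two constants in the exponents of (1.2) also differ.
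2. The lower bound uses three actions and links constructed for the purpose. It does not settle necessity for $d\le2$, or identify the weakest margin condition for maxima. We also do not know whether the logarithmic factor is needed when exact ties are allowed.
3. The sampling levels are chosen from a known modulus. Regularization supplies one directly, whereas a margin bound is prior information about the solution. It remains open whether sample sizes chosen from the observed corrections can attain $\mathcal O(\varepsilon^{-2})$ without that information.

## References.

[1] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[2] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. In *IEEE Symposium on Foundations of Computer Science*, 2020.

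[3] The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

[4] T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. 2026. (Cited from memory.)

[5] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[6] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. In *Advances in Neural Information Processing Systems 32*, 2019.

[7] J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *Advances in Neural Information Processing Systems 29*, 2016.

[8] S. Kalikow. Random Markov processes and uniform martingales. *Israel Journal of Mathematics*, 71:33–54, 1990.

[9] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

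[10] M. Meunier, C. Reisinger, and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.

[11] R. Pasupathy, P. Glynn, S. Ghosh, and F. S. Hashemi. On sampling rates in simulation-based recursions. *SIAM Journal on Optimization*, 28(1):45–73, 2018.

[12] M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4(1):60–69, 1979.

[13] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

[14] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *International Conference on Machine Learning*, 2023.

[15] A. Wald. *Sequential Analysis*. Wiley, New York, 1947.

[16] Z. Zhou, G. Wang, J. H. Blanchet, and P. W. Glynn. Unbiased optimal stopping via the MUSE. *Stochastic Processes and their Applications*, 166, 2023.
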